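# Tuned Route Prices Match Clairvoyant Control up to Polylogarithmic Factors in Link-Centric Networks Serving Heterogeneous Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much delay is lost when sources see only the prices of their own routes. We use the link-centric model of Li, Eryilmaz, Ying, and Shroff, in which load-balanced inelastic flows have strict priority over elastic flows. Inelastic arrivals are independent, light-tailed, and strictly supportable, with boundedly many routes per flow. For every network and every stable policy, even a centralized one that knows all future arrivals, we show that a route-price algorithm retains a fraction $1-\varepsilon$ of every elastic rate. At each link, its inelastic and total backlogs are at most a factor $O(\log^5\Gamma)$ times the corresponding backlog of that policy plus one slot of capacity. Here $\Gamma$ bounds the network size, $1/\varepsilon$, and the other numerical parameters. The algorithm is tuned offline, and its gains come from a fixed-point theorem. We also determine, up to logarithmic factors, the optimal utility–backlog tradeoff of every fixed network in this model with smooth, strictly curved utilities and positive optimal rates.**

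***Index Terms*—Congestion control, decentralized control, delay, load balancing, priority, utility maximization.**

## I. Introduction

In the price-based approach to resource allocation, each link posts a number and each source reacts to the sum along its route [2], [3]. Li, Eryilmaz, Ying, and Shroff [1] carried this approach to networks in which inelastic flows receive strict priority and spread their load to leave room for elastic flows. Their guarantees concern long-run rates and stability. They left oscillation and delay, the motivation for priority, to future work.

Standard algorithms pay a backlog of order $1/\varepsilon$ for a utility gap $\varepsilon$ [4]. Smaller backlogs are known for one-hop systems [5], under conditions on the dual function [6], with momentum [7], and for deterministic networks [8]. These bounds have network-dependent constants. They do not say whether a price-based algorithm can compete with the best policy for the same large network.

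Related models suggest that it might not. In two-choice allocation on an $n$-cycle, a global strategy keeps the imbalance polylogarithmic [9], while every monotone rule based on the two current loads incurs $\Omega(\sqrt n)$ [10]. Spatially invariant local relative feedback on a ring also loses a polynomial factor, whether it is memoryless [11] or has one state per site [12]. The effect of more controller states is raised in [13].

This paper makes the following contributions.

- **Route prices lose only logarithms (Proposition 3).** Under the assumptions of Section II, a suitably tuned algorithm matches any centralized clairvoyant policy, flow by flow and queue by queue. The loss in backlog is one slot of capacity and a polylogarithmic factor. No condition is placed on topology, route length, rank, or multipliers. To our knowledge, no such comparison was known for general route systems.
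- **One quantity governs the backlog (Propositions 1 and 2).** A spectral function of the routing matrix characterizes the attainable backlogs, up to logarithmic factors, above the scale of one slot.
- **The optimal tradeoff (Propositions 4 and 5).** In a fixed network with regular utilities, the optimal backlog has order $1$, $\varepsilon^{-1/2}$, or $\varepsilon^{-1}$, up to logarithms. Growing networks exhibit further exponents.

Several tools are borrowed. Virtual queues come from [14], and integrating price differences to balance load is the mechanism of [1]. Filters with geometrically spaced poles are classical in fractional-order control [15]. Our converse uses the truncation behind the level-1 inequality [16], and our choice of gains uses Nash's fixed-point map [17].

Section II gives the model, Section III the algorithm and main result, and Section IV the tradeoffs. Section V concludes. The longer proofs are in the appendices.

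## II. System Model and Objectives

Time is slotted and traffic is divisible. Units are chosen so that every link capacity satisfies $c_l\ge1$. A route is a nonempty set of links.

*Inelastic Flow:* Flow $i$ has a set $\mathcal R_i$ of at most $k$ routes. In slot $t$ it generates $A_i[t]\ge0$ and must inject amounts $x_j[t]\ge0$ with $\sum_{j\in\mathcal R_i}x_j[t]=A_i[t]$.

*Elastic Flow:* Flow $e$ has one route and injects any $x_e[t]\in[0,x_{\max}]$, where $x_{\max}\ge2\max_l c_l$.

*Assumption 1:* $A_i[t]=a_i+\sigma_i\zeta_i[t]$ with $a_i>0$. The $\zeta_i[t]$ are independent over $i$ and $t$, identically distributed over $t$, and have mean zero and variance one. For some $\theta\ge1$,
$$0\le\sigma_i\le\theta a_i,\qquad \mathbb E e^{s\zeta_i[t]}\le e^{\theta^2s^2}\quad\text{for }|s|\le1/\theta .$$

Poisson arrivals with $a_i\ge1$ satisfy this with $\theta=1$.

*Assumption 2:* For some $\delta>0$, the rates $a_i$ can be split so that the inelastic load of every link is at most $c_l-\delta$.

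*Queueing Architecture and Evolution:* Inelastic traffic has strict priority. Each link therefore has a *total queue*, which counts both classes, and a *priority queue*, which counts inelastic traffic only. Let $\mathcal Q$ consist of all total queues and any chosen set of priority queues, possibly all of them.

From now on $l$ indexes $\mathcal Q$, and $c_l$ is the capacity of the underlying link. The vector $R_j\in\{0,1\}^{\mathcal Q}$ marks the queues that count route $j$. As in [1], injected traffic reaches all links of its route at once:
$$p[t+1]=\Big(p[t]+\sum_{\text{routes }j}x_j[t]R_j-c\Big)^+,\qquad p[0]=0. \tag{1}$$

Give each queue $l$ an *idling control* $j$, with $R_j$ the $l$th unit vector and $x_j[t]$ the capacity left unused in (1). Let $\mathcal J$ be the set of all *controls*, meaning routes and idling controls. Then
$$p[t+1]=p[t]+\sum_{j\in\mathcal J}x_j[t]R_j-c. \tag{2}$$
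The feasible set of the fluid problem is
$$\mathcal X=\Big\{x\ge0:\ \sum_{j\in\mathcal J}x_jR_j=c,\ \ \sum_{j\in\mathcal R_i}x_j=a_i\ \ \forall i\Big\}.$$

*Definition 1 (Policy):* A policy is any choice of injections obeying the constraints above. It may depend on all past and future arrivals and on additional randomness. Its *backlogs* are
$$b_l^\circ=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E p_l[t],$$
and it is *stable* if they are finite. A *mean rate vector* $x^\circ$ is any limit point of $\frac1T\sum_{t<T}\mathbb Ex[t]$.

A queue falls by at most $c_l$ per slot, so stability forces $\mathbb Ep[T]=o(T)$. By (2), a stable policy has $x^\circ\in\mathcal X$.

Our objective is to reproduce any attainable pair $(x^\circ,b^\circ)$ using route prices. Unless stated otherwise, $C$ denotes a constant that depends only on $\theta$ and $k$ and may change between occurrences.

## III. Joint Congestion Control and Load Balancing

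### A. Fluid Model of a Burst

An *operating point* is a vector $\bar x\in\mathcal X$ with all coordinates positive. Its idling coordinate at queue $l$ is the *slack* $s_l$. Put $\pi_j=\bar x_j/a_i$ for $j\in\mathcal R_i$, and $\bar R_i=\sum_{j\in\mathcal R_i}\pi_jR_j$. Define a matrix $M$ by its columns:
$$M_j=\begin{cases}\bar x_j(R_j-\bar R_i),&j\in\mathcal R_i,\\ \bar x_jR_j,&j\text{ elastic or idling.}\end{cases}$$
Column $j$ is the effect of a unit relative change in control $j$. Since $\bar x\in\mathcal X$,
$$\sum_j|M_{lj}|\le2c_l. \tag{3}$$

Fix target backlogs $b_l>0$ and positive weights $\alpha_l,\beta_j$. A typical burst of flow $i$ displaces the queues by $\sigma_i\bar R_i$.

**Fluid Recovery Problem:**
$$\min\int_0^\infty\Big(\sum_l\alpha_l\frac{v_l^2}{b_l^2}+\sum_j\beta_ju_j^2\Big)dt\quad\text{s.t.}\quad\dot v=Mu,\quad v(0)=\sigma_i\bar R_i.$$

Let $\psi(\alpha,\beta)$ be the sum of the optimal values over $i$. Each value is an infimum of linear functions with nonnegative coefficients. Hence $\psi$ is concave, nondecreasing, and homogeneous of degree one. Set
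$$D=\operatorname{diag}(\sqrt{\alpha_l}/b_l),\qquad N=DM\operatorname{diag}(\beta_j^{-1/2}),\qquad H=NN^T.$$
The idling columns make $H$ positive definite.

A singular value decomposition of $N$ splits the problem into scalar problems $\dot y=\nu u$. For these, $y^2+u^2\ge-\nu^{-1}\frac{d}{dt}y^2$, with equality when $u=-y$. Therefore
$$\psi(\alpha,\beta)=\sum_i d_i^TH^{-1/2}d_i,\qquad d_i=\sigma_iD\bar R_i. \tag{4}$$
Define
$$\Psi(\bar x,b)=\sup\Big\{\psi(\alpha,\beta):\ \sum_l\alpha_l+\sum_j\beta_j\le1\Big\}.$$
By (4), $\Psi(\bar x,\lambda b)=\Psi(\bar x,b)/\lambda$ for $\lambda>0$.

For $\Gamma\ge2$, call $(\bar x,b)$ *$\Gamma$-regular* if the number of links, the number of flows, and $x_{\max}$ are at most $\Gamma$, and
$$s_l\ge1/\Gamma,\qquad c_l\le b_l\le\Gamma\qquad\forall l\in\mathcal Q.$$

### B. Stochastic Model

The parameters of the algorithm are an operating point $\bar x$, positive gains $\gamma_l$ and $\kappa_j$, and integers $m$ and $T$. Write $[\,\cdot\,]_*$ for clipping to $[-\frac14,\frac14]$.

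**Joint Congestion Control and Load-Balancing Algorithm:**

- *Price at queue $l$.* The queue keeps a signed counter $v_l$ and $m$ leaky sums of it:
$$w_{l,h}[t]=(1-2^{-h})w_{l,h}[t-1]+v_l[t],\qquad \phi_l[t]=\frac{\gamma_l}{m}\sum_{h=1}^m w_{l,h}[t].$$
Control $j$ sees only $q_j[t]=R_j^T\phi[t]$.

- *Congestion controller for elastic flow $e$.*
$$u_e=[-\kappa_eq_e]_*,\qquad x_e[t]=\bar x_e(1+u_e).$$

- *Load balancing for inelastic flow $i$.* With $\bar q_i=\sum_{j\in\mathcal R_i}\pi_jq_j$,
$$u_j=[\kappa_j(\bar q_i-q_j)]_*,\qquad x_j[t]=A_i[t]\,\pi_j\Big(1+u_j-\sum_{j'\in\mathcal R_i}\pi_{j'}u_{j'}\Big).$$

- *Counter at queue $l$.* Its idling control $j_0$ sets $u_{j_0}=[-\kappa_{j_0}\phi_l]_*$, and
$$v_l[t+1]=v_l[t]+\sum_{\text{routes }j}x_j[t]R_j[l]-c_l+s_l(1+u_{j_0}).$$

- *Reset.* All counters and sums are set to zero at times $0,T,2T,\dots$. The real queues follow (1) throughout.

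*Remark:* The intuition is as follows. A central controller removes a disturbance along a singular value $\nu$ in time $1/\nu$. A price proportional to the counter needs time $1/\nu^2$. An integrator, as in the load balancer of [1], responds in time $1/\nu$ but supplies no damping. The average of leaky sums keeps that speed and damps every scale at once.

*Proposition 1:* Under Assumption 1, let $(\bar x,b)$ be $\Gamma$-regular with $\Psi(\bar x,b)\le1$. There are gains, a period $T$, and $m\le C\log\Gamma$ for which the algorithm satisfies, at every time $t$,
$$\mathbb Ex_e[t]\ge(1-1/\Gamma)\bar x_e\quad\forall e,\qquad \mathbb Ep_l[t]\le Cb_l\log^3\Gamma\quad\forall l\in\mathcal Q.$$

*Proof:* See Appendix B. ∎

*Proposition 2:* Under Assumption 1, let $(\bar x,b)$ be $\Gamma$-regular. If some policy has $b^\circ\le b$ and a mean rate vector $x^\circ\le2\bar x$, then $\Psi(\bar x,b)\le C\log^2\Gamma$.

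*Proof:* See Appendix C. ∎

***Proposition 3 (Main Result):*** Let Assumptions 1 and 2 hold, and let $0<\varepsilon<1$. Take any stable policy, with backlogs $b^\circ$ and a mean rate vector $x^\circ$. Let $\Gamma\ge2$ bound the numbers of links and flows, $x_{\max}$, $1/\delta$, $1/\varepsilon$, and $\max_l b^\circ_l$. Then the algorithm has parameters, with $m\le C\log\Gamma$, such that at every time $t$,
$$\mathbb Ex_e[t]\ge(1-\varepsilon)x_e^\circ\quad\forall e,\qquad \mathbb Ep_l[t]\le C\,(b_l^\circ+c_l)\log^5\Gamma\quad\forall l\in\mathcal Q.$$

*Proof:* Perturbing the split in Assumption 2 gives an operating point $\hat x$ with slacks at least $\delta/2$. Let $\bar x=(1-\varepsilon/2)x^\circ+(\varepsilon/2)\hat x$. Then $x^\circ\le2\bar x$, and $(\bar x,b^\circ+c)$ is $4\Gamma^2$-regular.

By Proposition 2, $\Psi(\bar x,b^\circ+c)\le\lambda$ for some $1\le\lambda\le C\log^2\Gamma$. So $b=\lambda(b^\circ+c)$ satisfies $\Psi(\bar x,b)\le1$. Apply Proposition 1 with $C\Gamma^2$ in place of $\Gamma$. ∎

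*Remark:* When $\mathcal Q$ contains the priority queues, the inelastic backlog is compared with the policy's *inelastic* backlog. A policy that gives the two classes very different delays is thus matched in both classes at once.

## IV. The Utility–Backlog Tradeoff

In this section $\mathcal Q$ consists of the total queues.

### A. Fixed Networks

*Assumption 3:* Each elastic flow has a utility $U_e$ of its mean rate, twice continuously differentiable on $(0,\infty)$, with $U_e'>0$ and $U_e''<0$. The elastic rates $x_e^*$ that maximize $\sum_eU_e(x_e)$ over $\mathcal X$ are positive.

Let $B(\varepsilon)$ be the infimum of $\max_lb_l^\circ$ over policies with a mean rate vector whose utility is within $\varepsilon$ of this maximum.

Let $\mathcal X_0$ be the set of maximizers. Let $\mathcal X_1\supseteq\mathcal X_0$ be the set of maximizers over $\mathcal X$ of the linearization $\sum_eU_e'(x_e^*)x_e$. For $r=0,1$, let $\mathcal J_r$ contain the controls that are positive somewhere on $\mathcal X_r$.

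Call a set of controls *absorbing* if, for each $i$ with $\sigma_i>0$, some real vector $w$ supported on the set satisfies
$$\sum_jw_jR_j=0,\qquad \sum_{j\in\mathcal R_{i'}}w_j=\mathbf 1\{i'=i\}\quad\forall i'. \tag{5}$$
This is a relative of the reversible displacements of [20].

*Proposition 4:* Fix a network satisfying Assumptions 1–3. Put
$$\rho=\begin{cases}0,&\mathcal J_0\text{ is absorbing},\\ 1/2,&\mathcal J_1\text{ is absorbing and }\mathcal J_0\text{ is not},\\ 1,&\text{otherwise.}\end{cases}$$
For small $\varepsilon$, the algorithm attains utility gap at most $\varepsilon$ with backlogs $O(\varepsilon^{-\rho}\log^3(1/\varepsilon))$. If $\rho>0$, then $B(\varepsilon)=\Omega(\varepsilon^{-\rho}/\log^2(1/\varepsilon))$. The constants depend on the network and the utilities.

*Proof:* See Appendix D. ∎

*Remark:* The full-row-rank assumption of [1] implies $\rho=0$. For $\rho=1$, let one elastic flow cross two links, each with its own random inelastic flow and mean residual capacity $1$. For $\rho=1/2$, let that flow also share a third link, of capacity $2$, with a one-hop elastic flow of the same utility.

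### B. Growing Networks

Fix $d\ge2$. Split $\{0,\dots,2^d-1\}$ into $S_0$ and $S_1$ by the parity of the binary digit sum. Take $L$ links indexed by $\mathbb Z_L$, each of capacity $2^d+1$, and let $x_{\max}$ be twice this capacity. Inelastic flow $i\in\mathbb Z_L$ has Poisson arrivals of mean $2$ and routes $i+S_0$ and $i+S_1$. One elastic flow crosses all links, so its optimal rate is $1$.

*Proposition 5:* Let $\varepsilon=1/L$ with $L$ large. The algorithm attains elastic rate at least $1-\varepsilon$ with backlogs $O(\varepsilon^{-(1-1/d)}\log^3L)$. Every policy with such a rate has some backlog $\Omega(\varepsilon^{-(1-1/d)}/\log^2L)$. The constants depend only on $d$.

*Proof:* Consider a rotation-invariant operating point with split $(\pi_0,\pi_1)$ and slack $s$, and a common target $b$. Give weight $1$ to the elastic control and $1/L$ to every queue and every other control. These weights sum to $5$ and dominate the rotation average of any weights of sum at most $1$. Concavity and monotonicity give $\psi/5\le\Psi\le\psi$.

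The matrix $H$ is circulant, so (4) reads
$$\psi=\frac{2}{Lb}\sum_{z^L=1}\frac{|\bar R(z)|^2}{\big(8\pi_0^2\pi_1^2|\Delta(z)|^2+s^2+\bar x_e^2\mathbf 1\{z=1\}\big)^{1/2}},$$
where $\Delta(z)=\prod_{h=0}^{d-1}(1-z^{2^h})$ and $\bar R(z)=\sum_{r=0,1}\pi_r\sum_{a\in S_r}z^a$.

For the upper bound take the even split and $s=\varepsilon/2$. The zeros of $\Delta$ have order at most $d$. Hence
$$b\psi=O\Big(\frac1L\sum_{a\ge0}\frac1{\varepsilon+(a/L)^d}\Big)=O(\varepsilon^{1/d-1}).$$
Apply Proposition 1 with $\Gamma$ a large multiple of $L$.

For the lower bound, we may assume that the policy's backlogs are at most $L$. Rotating the policy uniformly at random makes its mean rates invariant and does not increase its largest backlog. Its mean idling is then at most $\varepsilon$.

Let $\bar x$ be the midpoint of its mean rate vector and the previous operating point, so that $\varepsilon/4\le s\le\varepsilon$. There are $\Omega(L\varepsilon^{1/d})$ roots with $0<|\arg z|\le\varepsilon^{1/d}$. For these, $|\Delta(z)|=O(\varepsilon)$ and $|\bar R(z)|\ge1$. Thus $b\psi=\Omega(\varepsilon^{1/d-1})$. Apply Proposition 2 with $b=\max_lb^\circ_l+2^d+1$. ∎

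## V. Conclusion

In the link-centric model under Assumptions 1 and 2, global state information and knowledge of the future together improve on tuned route prices by at most a polylogarithmic factor in backlog, above the scale of one slot.

Three questions remain open.

1) The gains depend on the network and on the arrival statistics. We prove that they exist, but not that they can be computed efficiently or learned online.
2) We use the instantaneous propagation of (1), undelayed prices, and a common clock. Hop-by-hop forwarding and feedback delay are not covered.
3) We do not know the best power of the logarithm.

## Appendix A: Two Lemmas

In Appendices A–C, $(\bar x,b)$ is $\Gamma$-regular, $\Lambda=\log\Gamma$, and $n=|\mathcal Q|+|\mathcal J|\le(k+4)\Gamma$. Enlarging $\Gamma$ to an integer above a constant only changes $C$, so we assume that it is such an integer.

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Feasibility gives $a_i\le k\Gamma$, so $\|A_i[t]\|_4\le C\Gamma$.

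*Lemma 1:* Let $\omega\ge0$ be indexed by the disjoint union of $\mathcal Q$ and $\mathcal J$, with sum at most $1$. Put
$$\alpha_l=\omega_l+\frac1n,\qquad \beta_j=\omega_j+\frac1n+8\sum_l\frac{\alpha_l|M_{lj}|}{b_l}.$$
Then $\sum\alpha_l\le2$, $\sum\alpha_l+\sum\beta_j\le34$, and the eigenvalues of $H$ lie in $[\Gamma^{-6},1/4]$.

*Proof:* The bounds on the sums follow from (3). By Cauchy–Schwarz and (3),
$$|Nu|^2\le\sum_l2\alpha_l\sum_j\frac{|M_{lj}|}{b_l}\frac{u_j^2}{\beta_j}\le\frac{|u|^2}4.$$
The idling columns contribute to $H$ a diagonal matrix with entries at least $\alpha_ls_l^2/(34b_l^2)\ge1/(34n\Gamma^4)\ge\Gamma^{-6}$. ∎

*Lemma 2:* Let $2^{-m}\le\nu\le1/2$. Consider the scalar system, initially at rest,
$$v[t+1]=v[t]-\nu^2\bar w[t]+\mathbf 1\{t=0\},$$
$$w_h[t]=(1-2^{-h})w_h[t-1]+v[t],\qquad \bar w=\frac1m\sum_{h=1}^m w_h.$$
It is stable, and $\sum_t(v[t]^2+\nu^2\bar w[t]^2)\le60m/\nu$.

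*Proof:* Put $\eta_h=2^{-h}$ and $z=\chi^2$, and define
$$K=\frac1m\sum_h\frac1{\chi-(1-\eta_h)/\chi},\qquad F=\chi-\frac1\chi+\nu^2K.$$
The $z$-transforms of $v$ and $\bar w$ are $G=1/(\chi F)$ and $\chi KG$.

Suppose $|z|\ge1$. If $z$ is not negative real, choose $\operatorname{Re}\chi>0$. Then $\operatorname{Re}(\chi-1/\chi)\ge0$ and $\operatorname{Re}K>0$, so $F\ne0$. If $z\le-1$, then $\chi F\le z-1+\nu^2<0$. This proves stability.

Now let $\chi=e^{\mathrm i\vartheta/2}$ with $|\vartheta|\le\pi$. Put $s=|\sin(\vartheta/2)|$ and $a=\cos(\vartheta/2)$, and let $\langle\cdot\rangle$ denote the average over $\vartheta$. By Parseval, we must bound $\langle|G|^2+\nu^2|KG|^2\rangle$.

*The range $s>\nu$.* Here $|K|\le1/s$, so $|F|\ge2s-\nu^2/s\ge s$. The contribution is at most $\langle2s^{-2}\mathbf 1\{s>\nu\}\rangle\le2/\nu$.

*The range $s\le\nu$.* We have $a/F=(z+1)G/2$, whose average is $v[1]/2=1/2$. Taking real parts,
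$$\big\langle\nu^2a\operatorname{Re}K\,|G|^2\big\rangle=\tfrac12,\qquad a\operatorname{Re}K\ge\frac1m\sum_h\frac{\eta_ha^2}{\eta_h^2+4s^2}\ge0.$$
Some $\eta_h$ lies in $[\nu,2\nu]$, and $a^2\ge3/4$ in this range. So $a\operatorname{Re}K\ge1/(11m\nu)$ there, which gives
$$\langle|G|^2\mathbf 1\{s\le\nu\}\rangle\le6m/\nu.$$
The definition of $F$ gives $\nu^2|KG|\le1+2s|G|$. Hence $\nu^2|KG|^2\le2/\nu^2+8|G|^2$ in this range, which has normalized measure at most $\nu$.

The two ranges together contribute at most $(54m+4)/\nu$. ∎

## Appendix B: Proof of Proposition 1

Set
$$m=\lceil5\log_2\Gamma\rceil,\quad V=60m(34+17\theta^2),\quad S=160\,\theta\Lambda\sqrt{(k+1)V},\quad T=\Gamma^4.$$
Then $1\le S\le C\Lambda^{3/2}\le\Gamma$. Call the time between two resets an *epoch*. Within an epoch, substituting the injection rules into the counter update gives
$$v[t+1]=v[t]+Mu[t]+\xi[t], \tag{6}$$
$$\xi[t]=\sum_i\zeta_i[t]\Big(\sigma_i\bar R_i+\frac{\sigma_i}{a_i}\sum_{j\in\mathcal R_i}u_j[t]M_j\Big). \tag{7}$$

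*Step 1: A weighted bound.* Take $\omega$ in the probability simplex and $(\alpha,\beta)$ from Lemma 1. Choose
$$\gamma_l=\frac{\alpha_l}{S^4b_l^2},\qquad\kappa_j=\frac{\bar x_j}{\beta_j}.$$
Consider the *linear system* (6), with clipping removed and $\xi$ treated as an external input. In it, $u_j=-M_j^T\phi/\beta_j$. Put $y=Dv$ and $\hat u_j=\sqrt{\beta_j}u_j$, and let $\bar w$ be the averaged leaky sums of $y$. Then
$$\hat u=-S^{-4}N^T\bar w,\qquad y[t+1]=y[t]-S^{-4}H\bar w[t]+D\xi[t].$$

Define $n$ outputs: $o_l=v_l/(Sb_l)$ for queues and $o_j=Su_j$ for controls. They satisfy
$$\sum_l\alpha_lo_l^2+\sum_j\beta_jo_j^2=S^{-2}\big(|y|^2+S^{-4}\bar w^TH\bar w\big).$$
The eigenvalues of $S^{-4}H$ lie in $[4^{-m},1/4]$. Apply Lemma 2 in each eigendirection. For an input impulse $g$, the last display sums over time to at most
$$60m\,(Dg)^TH^{-1/2}Dg. \tag{8}$$

Let $\mathcal G$ list the vectors $\sigma_i\bar R_i$ and, for inelastic routes $j$, the vectors $\theta M_j$. Let the row vector $G_f(\tau)$ be the impulse response of output $f$, and put
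$$V_f(\omega)=\sum_\tau\sum_{g\in\mathcal G}(G_f(\tau)g)^2.$$

We sum the quadratic form in (8) over $\mathcal G$. The vectors $\sigma_i\bar R_i$ contribute $\psi(\alpha,\beta)\le34\Psi\le34$. For the others, $DM_j=\sqrt{\beta_j}N_j$, and $N^TH^{-1/2}N$ has operator norm at most $1/2$. They contribute at most $17\theta^2$. Since $(\alpha,\beta)\ge\omega$,
$$\sum_f\omega_fV_f(\omega)\le V\qquad\text{for every }\omega. \tag{9}$$

*Step 2: A bound for every output.* The transfer functions are jointly continuous in $\omega$ and in the frequency, since they have no poles on the unit circle. By Parseval, each $V_f$ is continuous. Let $E_f=(V_f-V)^+$. By Brouwer's theorem, the map
$$\omega_f\mapsto\frac{\omega_f+E_f(\omega)}{1+\sum_{f'}E_{f'}(\omega)}$$
has a fixed point, at which $\omega_f\sum_{f'}E_{f'}=E_f$. If some $E_f$ were positive there, $\omega$ would be supported on $\{f:V_f>V\}$, contradicting (9). We fix this $\omega$, so that $V_f\le V$ for every $f$.

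*Step 3: Clipping is rare.* In one epoch, drive the linear system with the actual noise (7) of the algorithm. The $u_j[t]$ in (7) are the clipped controls, and they are determined before $\zeta[t]$ is drawn.

At a fixed time, $o_f$ is therefore a sum of terms $\zeta_i[t]$ with predictable coefficients. By Cauchy–Schwarz, the squared coefficients have deterministic upper bounds that sum to at most $(k+1)V_f$. Successive conditioning and Assumption 1 give
$$\mathbb Eo_f=0,\qquad\mathbb Eo_f^2\le(k+1)V,\qquad \mathbb E\exp\Big(\frac{\pm o_f}{\theta\sqrt{(k+1)V}}\Big)\le e.$$
Hence $\mathbb P(|o_f|>S/4)\le2e\Gamma^{-40}$.

Call the epoch *good* if $|o_f|\le S/4$ for all $f$ at all its times, including its end just before the reset. A union bound gives $\mathbb P(\text{bad})\le\Gamma^{-26}$.

In a good epoch, induction on time shows that the algorithm coincides with the linear system. In particular,
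$$|v_l|\le B_l:=S^2b_l/4.$$
The linear control $o_e/S$ has mean zero and $L^2$ norm at most $1$. The actual control is bounded by $1/4$ and differs from it only in a bad epoch. So $|\mathbb Eu_e[t]|\le2\Gamma^{-13}$, which proves the rate bound.

*Step 4: The real queues.* The net input to queue $l$ in a slot is its arrivals minus $c_l$. This is at most the increment of $v_l$ minus $3s_l/4$. Over any part of a good epoch, the net input is thus at most $2B_l$. Over a whole good epoch it is at most
$$B_l-\tfrac34s_lT\le\tfrac14\Gamma^3-\tfrac34\Gamma^3\le-1.$$

Let $Y_r$ be all traffic injected in epoch $r$, and let $Z_r=(Y_r+1)\mathbf 1\{r\text{ is bad}\}$. The resets make the $Z_r$ independent and identically distributed. Since $\|Y_r\|_4\le C\Gamma^6$, we have $\mathbb EZ_r^2\le C\Gamma^{12}\Gamma^{-13}\le1/4$.

The net input is at most $Z_r-1$ over epoch $r$, and at most $2B_l+Z_r$ over part of it. By (1), $p_l[t]$ is the largest net input over an interval ending at $t$. For $t$ in epoch $r$,
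$$p_l[t]\le4B_l+1+Z_r+\max_{0\le r'\le r}\sum_{r'\le a<r}(Z_a-1).$$

Kingman's bound [18] states that a random walk with i.i.d. steps $X$ of negative mean has expected supremum at most $\operatorname{Var}X/(2|\mathbb EX|)$. Here this is at most $1/4$. Therefore $\mathbb Ep_l[t]\le4B_l+2\le Cb_l\Lambda^3$. ∎

## Appendix C: Proof of Proposition 2

By monotonicity, it suffices to prove $\psi\le C\Lambda^2$ for the weights in Lemma 1. For the given policy, set
$$u_j[t]=\frac{x_j[t]}{\bar x_j}-1,\qquad\hat u_j=\sqrt{\beta_j}\,u_j,\qquad y=Dp.$$
Using (2) and $\bar x\in\mathcal X$, we obtain the pathwise identity
$$y[t+1]-y[t]=N\hat u[t]+\xi[t],\qquad \xi[t]=\sum_i\zeta_i[t]d_i. \tag{10}$$
Along the horizons that define $x^\circ$, the time averages of $\mathbb E|y_l|$ and $\mathbb E|\hat u_j|$ are asymptotically at most $\sqrt{\alpha_l}$ and $3\sqrt{\beta_j}$, respectively.

*Step 1: A test process.* Let $T=\Gamma^3$ and $\Phi(\tau)=(H^{-1/2}-|\tau|I)^+$, where the positive part acts on eigenvalues. It vanishes for $|\tau|\ge T$. For $t\ge T$, define
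$$\mu[t]=\sum_{\tau\in\mathbb Z}\Phi(\tau)\xi[t-\tau].$$
By (4), $\mathbb E\,\mu[t]^T\xi[t]=\psi$.

Let $\ell\in[2,\Gamma^3]$ be an eigenvalue of $H^{-1/2}$. The squared increments of $(\ell-|\tau|)^+$ sum to at most $2\ell$, and its squares sum to at most $3\ell^3$. Let $\varrho_l$ and $\varrho_j$ be the standard deviations of $\mu_l[t]-\mu_l[t-1]$ and $N_j^T\mu[t]$. It follows that
$$\sum_l\varrho_l^2+\sum_j\varrho_j^2\le5\psi,\qquad\mathbb E|\mu[t]|^2\le3\Gamma^6\psi. \tag{11}$$

*Step 2: Decoupling.* Let $Z$ be a deterministic linear combination of the $\zeta_i[t]$, with standard deviation $\varrho>0$. Assumption 1 gives $\mathbb Ee^{\pm Z/(\theta\varrho)}\le e$. For a suitable $C$, therefore,
$$\mathbb E\big[Z^2\mathbf 1\{|Z|>C\Lambda\varrho\}\big]\le\Gamma^{-12}\varrho^2.$$
For any random variable $Y$, however it depends on the arrivals, Cauchy–Schwarz now gives
$$\mathbb E|ZY|\le C\Lambda\varrho\,\mathbb E|Y|+\Gamma^{-6}\varrho\,\|Y\|_2. \tag{12}$$
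This also holds trivially when $\varrho=0$.

*Step 3: Summation by parts.* Fix $t_0\ge T$. Put $t_1=t_0+T$ and $\tilde y[t]=y[t]-y[t_0]$. Multiplying (10) by $\mu[t]^T$ and summing gives
$$T\psi=\mathbb E\,\mu[t_1]^T\tilde y[t_1]-\sum_{t=t_0+1}^{t_1}\mathbb E\,(\mu[t]-\mu[t-1])^T\tilde y[t]-\sum_{t=t_0}^{t_1-1}\mathbb E\,(N^T\mu[t])^T\hat u[t].$$
Divide by $T$ and apply (12) to each coordinate product.

First consider the remainder terms of (12). A queue increment has $L^2$ norm at most $C\Gamma^2$, so $\|\tilde y_l[t]\|_2\le C\Gamma^5$. Also $|DM_j|\le\sqrt2\,\bar x_j$ and $\|\bar x_ju_j[t]\|_2\le C\Gamma$. With (11), these give
$$\varrho_j\|\hat u_j[t]\|_2\le|DM_j|\,(\mathbb E|\mu[t]|^2)^{1/2}\,\|u_j[t]\|_2\le C\Gamma^4\sqrt\psi.$$
All the remainders together are thus at most $Cn\Gamma^{-6}\Gamma^5\sqrt\psi\le C\sqrt\psi$.

For the main terms, average over $t_0$ and pass to the limit along the chosen horizons. By (11) and Cauchy–Schwarz, the boundary term contributes at most $C\Lambda\Gamma^3\sqrt\psi/T=C\Lambda\sqrt\psi$. The two sums contribute at most
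$$C\Lambda\Big(2\sum_l\varrho_l\sqrt{\alpha_l}+3\sum_j\varrho_j\sqrt{\beta_j}\Big)\le C\Lambda\sqrt\psi.$$
Hence $\psi\le C\Lambda\sqrt\psi$, which gives $\psi\le C\Lambda^2$. ∎

## Appendix D: Proof of Proposition 4

Here constants may depend on the network and the utilities. All targets equal a scalar $b$, and $\tau=\varepsilon^\rho$.

*Step 1: Near-optimal points.* On $\mathcal X$, the utility gap is the sum of two nonnegative terms. One is $\sum_eU_e'(x_e^*)(x_e^*-x_e)$, which vanishes exactly on $\mathcal X_1$. The other vanishes exactly on $\mathcal X_0$ and is comparable to $\sum_e(x_e-x_e^*)^2$ near it.

Hoffman's bound [19] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. So every $x\in\mathcal X$ with gap at most $\varepsilon$ satisfies
$$x_j=O(\sqrt\varepsilon)\ \ (j\notin\mathcal J_0),\qquad x_j=O(\varepsilon)\ \ (j\notin\mathcal J_1). \tag{13}$$

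Conversely, choose $x^r\in\mathcal X_r$ with support $\mathcal J_r$, and any operating point $\hat x$. For a small constant $\eta>0$, the operating point
$$x^\varepsilon=(1-\eta\sqrt\varepsilon-\eta\varepsilon)x^0+\eta\sqrt\varepsilon\,x^1+\eta\varepsilon\,\hat x$$
has gap at most $\varepsilon/2$ and slacks $\Omega(\varepsilon)$. The full set $\mathcal J$ is absorbing because it contains the idling controls. In each of the three cases, $x^\varepsilon$ is therefore $\Omega(\tau)$ on an absorbing set.

*Step 2: Upper bound.* Take $\bar x=x^\varepsilon$. For $w$ as in (5), supported on that absorbing set, the choice $u_j=-w_j/\bar x_j$ gives $Mu=\bar R_i$ with $\max_j|u_j|=O(1/\tau)$.

For weights of sum at most $1$, it follows that $d_i=N\hat u$ with $|\hat u|=O(1/\tau)$, while $|d_i|=O(1/b)$. Since $H^{-1/2}N$ has operator norm $1$, (4) gives $\Psi=O(1/(\tau b))$.

Apply Proposition 1 with $b$ a large multiple of $1/\tau$ and $\Gamma$ a large multiple of $1/\varepsilon$. The rate factor $1-1/\Gamma$ then costs at most $\varepsilon/2$ in utility.

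*Step 3: Lower bound.* Let $\rho>0$, and take a policy with gap at most $\varepsilon$. We may assume $\max_lb_l^\circ\le1/\varepsilon$. Put $\bar x=(x^\circ+x^\varepsilon)/2$ and $b=\max_lb_l^\circ+\max_lc_l$.

Let $\mathcal J'=\mathcal J_0$ if $\rho=1/2$, and $\mathcal J'=\mathcal J_1$ if $\rho=1$. By concavity $\bar x$ has gap at most $\varepsilon$, so (13) gives $\bar x_j=O(\tau)$ outside $\mathcal J'$.

Since $\mathcal J'$ is not absorbing, (5) is unsolvable on it for some $i$ with $\sigma_i>0$. By linear algebra, there are a fixed vector $f$ and fixed numbers $g_{i'}$, with $g_i=1$, such that for $j\in\mathcal J'$,
$$f^TR_j=\begin{cases}g_{i'},&j\in\mathcal R_{i'},\\0,&j\text{ elastic or idling.}\end{cases}$$
Thus $f^T\bar R_{i'}=g_{i'}+O(\tau)$ for every $i'$, and $f^TM_j=O(\tau)$ for every $j$.

Take all weights equal to $1/n$, so that $N=M/b$. By Cauchy–Schwarz, for small $\varepsilon$,
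$$\Psi\ge d_i^TH^{-1/2}d_i\ge\frac{(f^Td_i)^2}{f^TH^{1/2}f}\ge\frac{(f^Td_i)^2}{|f|\,|N^Tf|}=\Omega\Big(\frac1{\tau b}\Big).$$
Proposition 2 with $\Gamma=O(1/\varepsilon)$ gives $b=\Omega(\tau^{-1}/\log^2(1/\varepsilon))$. Subtracting the constant $\max_lc_l$ completes the proof. ∎
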